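# When Deterministic Search Breaks the Curse of Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raising the control frequency of a physical system lengthens the horizon without changing the task. We determine when the number of rollouts needed for global policy search stays bounded under this scaling. The system is unknown, control-affine and partially observed, and it may be unstable or noiseless. The learner may replay the random seed of an earlier rollout. We prove that $C_\epsilon\log|\Pi|$ rollouts suffice to find an $\epsilon$-optimal member of any class $\Pi$ of Lipschitz feedback policies, uniformly in the frequency and the state dimension, if and only if the smoothness class of the system is quasi-analytic. In every other smoothness class, the worst-case cost is exponential in the frequency. For analytic systems $C_\epsilon$ is polynomial in $1/\epsilon$. If the actions are also Hölder continuous in time, $O(\epsilon^{-2}\log|\Pi|)$ rollouts suffice, which is the optimal rate of supervised learning. Without replay, both analytic problems require exponentially many rollouts, whatever exploration strategy is used.

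---

A horizon can be long because the task is long, or because the controller is fast. Saleh, Ghaffari, Bretl and West [1] call the second case *soft* horizon scaling, and they show experimentally that standard policy gradient methods degrade under it. Their remedy is deterministic search. Building on vine sampling [2], their DeVine estimator reloads the simulator's seed, perturbs one action, and subtracts the two returns. Their theory gives monotonic improvement and, for a deterministic system with $H$ steps and $m$ actuators, one exact gradient from $mH$ perturbed rollouts. It does not say whether deterministic search escapes the curse of horizon, or whether stochastic search could do the same.

We answer both questions for the problem of competing with the best policy in a given class $\Pi$. The classical method here is the trajectory tree of Kearns, Mansour and Ng [3]. It needs only $O(\log|\Pi|)$ trees, but each tree has size exponential in $H$. PEGASUS [4] uses few seeds, but simulates every candidate policy on them. Over arbitrary dynamics, the cost with resets is characterized by the spanning capacity of $\Pi$, which is already $2^H$ for binary open-loop policies [5]. Exploratory reset distributions do not remove the difficulty in general [6].

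Results that use the structure of a control system answer different questions. Some concern gradients or stationary points [7, 8, 9]. Others reach global optimality, given a model class that contains the dynamics and has bounded statistical complexity [10, 11]. Frequency-uniform regret bounds have recently been obtained for value-based learning in diffusions [12]. To our knowledge, no polynomial, frequency-independent guarantee was known for global search over general feedback classes in unknown nonlinear systems without process noise or a low-complexity model class.

Several of our tools are classical. Measuring a nonlinear system with multiple impulses goes back to Schetzen [13]. Recovering a quasi-analytic function from its derivatives at one point goes back to Carleman [14], and the analytic case is the basis of Barvinok's interpolation method [15]. Our sparse Taylor expansion around finitely many anchors follows Cohen, DeVore and Schwab [16, 17]. We also use multilevel Monte Carlo [18] and, in one lower bound, Wyner's soft-covering idea [19].

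Our contributions are: (1) a vine estimator with several kicks, whose rollouts evaluate all policies in $\Pi$ at once; (2) an exact characterization of the smoothness classes that admit soft horizon scalability; (3) the optimal rate $\epsilon^{-2}\log|\Pi|$ for analytic systems with temporally regular actions; and (4) exponential lower bounds for every method that does not use replay.

## 1 Background

**Plant preliminaries.** An episode has unit duration and $H$ steps of length $h=1/H$. The actions are $a_t\in[-1,1]^m$ for $0\le t<H$. The hidden state $x_t$ lies in a finite-dimensional normed space, and the output $y_t$ lies in a Euclidean space. They obey

$$x_{t+1}=A_tx_t+w_t+h\Big(f_{t,0}(x_t)+\sum_{i=1}^m a_{t,i}f_{t,i}(x_t)\Big),\qquad y_t=g_t(x_t).\tag{1}$$

All of $x_0,A_t,w_t,f_{t,i},g_t$ are unknown. They may depend arbitrarily on $t$ and measurably on a random seed $\omega$. We assume $\|A_t\|\le1$, which allows undamped resonances of any frequency. Instability may enter through $f$. A plant is *deterministic* if nothing depends on $\omega$.

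**Smoothness classes.** Let $\mu=(\mu_n)_{n\ge0}$ be log-convex with $\mu_0=\mu_1=1$, and let $B\ge1$. In a *$(\mu,B)$-plant*, the maps $f_{t,i}$ and $g_t$ are smooth, and for every seed and every reachable state,

$$\|D^nf_{t,i}\|,\ \|D^ng_t\|\le B^{n+1}\,n!\,\mu_n\qquad(n\ge0).\tag{2}$$

The class is *analytic* if $\mu_n\equiv1$. It is *quasi-analytic* if

$$\sum_{n\ge0}\frac{\mu_n}{(n+1)\,\mu_{n+1}}=\infty.\tag{3}$$

For example, $\mu_n=\prod_{j<n}\log(e+j)$ is quasi-analytic, while its square and the Gevrey sequences $\mu_n=n!^{\,s}$, $s>0$, are not.

**Signals, policies and rewards.** A *signal* is an action sequence $u\in\mathcal U_0:=[-1,1]^{mH}$. For a fixed seed, $Y_t(u)$ denotes the output at step $t$ when $u$ is played. We use the norms

$$\|u\|=\frac1{mH}\sum_{t,i}|u_{t,i}|,\qquad \|y\|^2=h\sum_{t<H}|y_t|^2+|y_H|^2 .$$

Fix $K\ge1$. A policy is a family of maps $a_t=\pi_t(y_0,\dots,y_t)$, defined on all output sequences, such that

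$$|\pi_t(y)-\pi_t(y')|_\infty\le\sum_{s\le t}\kappa_{t,s}|y_s-y'_s|$$

for some weights $\kappa_{t,s}\ge0$ with $\sum_s\kappa_{t,s}\le K$. This covers Lipschitz neural networks, filters and delays. No regularity in $t$ is required.

The return is a known function $R(y,u)\in[0,1]$ that is $K$-Lipschitz in each argument. It may be non-local: by Parseval's identity, the distance from the amplitude spectrum of $y$ to a target spectrum is Lipschitz. An unknown reward satisfying (2) is modeled as an extra output channel. The payoff $\eta_\pi$ is the expected return of $\pi$.

**Access to the plant.** A *rollout* runs one episode under any controller and reveals the outputs. Without replay, each rollout uses a fresh seed. With *replay*, the learner may reuse an earlier seed without seeing it. This is the reset capability used to implement DeVine in [1].

A learner *$\epsilon$-evaluates* a finite class $\Pi$ if it estimates every $\eta_\pi$, $\pi\in\Pi$, to within $\epsilon$. The policy with the largest estimate is then $2\epsilon$-optimal in $\Pi$. Our lower bounds concern the easier task of finding an $\epsilon$-optimal policy with probability $2/3$.

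Throughout, $\epsilon,\delta\in(0,1)$. Constants may depend on $\mu,B,K,m$ and on any displayed exponents. They never depend on $H$, on $\Pi$, or on the dimensions of the state and the output.

## 2 Soft Horizon Scalability Guarantee

Our first theorem shows that the worst-case dependence on frequency is either absent or exponential. All proofs are in the Appendix.

**Theorem 2.1 (Dichotomy).**

*(a) Suppose (3) holds. For every $\epsilon$ there is a constant $C_\epsilon$ such that $C_\epsilon\log(2|\Pi|/\delta)$ rollouts with replay $\epsilon$-evaluate any class $\Pi$ on any $(\mu,B)$-plant, with probability at least $1-\delta$. For analytic plants, $C_\epsilon\le C\epsilon^{-p}$ for some constants $C,p$.*

*(b) Suppose (3) fails. There is $\epsilon_0>0$ such that, for every $H$, some class of $2^H$ policies requires at least $\frac13e^{H/8}-1$ rollouts to find an $\epsilon_0$-optimal policy. This holds even for deterministic $(\mu,1)$-plants and with replay.*

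Any positive Hölder regularity of the actions brings the rate down to that of supervised learning. For $\alpha\in(0,1]$, define

$$\mathcal U_\alpha=\{u\in\mathcal U_0:\ |u_t-u_s|_\infty\le K(h|t-s|)^\alpha\ \text{ for all }s,t\}.$$

**Theorem 2.2 (Optimal rate).** *Let the plant be analytic, and consider policies whose action signals lie in $\mathcal U_\alpha$ almost surely.*

*(a) With probability at least $1-\delta$, any class $\Pi$ of such policies is $\epsilon$-evaluated by*

$$C\,\epsilon^{-2}\log(2|\Pi|/\delta)$$

*rollouts with replay. The order $\epsilon^{-2}\log|\Pi|$ cannot be improved.*

*(b) If the plant is deterministic, then for every $\zeta>0$ a fixed list of $C\epsilon^{-1/\alpha-\zeta}$ rollouts determines the payoffs of all such policies to within $\epsilon$. No randomness is used.*

Both upper bounds fail without replay.

**Theorem 2.3 (Replay is necessary).** *Consider arbitrary adaptive, randomized learners without replay, and take $K=m=1$.*

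*(a) For every $H\ge16$, there is a class of $2^H$ policies for which finding a $\frac1{20}$-optimal policy on analytic plants with $B=2\pi$ requires at least $\frac13e^{H/8}-1$ rollouts.*

*(b) Let $N\ge8$, let $\epsilon=1/(50N^2)$, and let $H$ be a multiple of $2N$. There is a class of $2^N$ policies with signals in $\mathcal U_1$ for which finding an $\epsilon$-optimal policy on analytic plants with $B=1$ requires at least $\frac13e^{N/8}-1$ rollouts. This is $\exp(\Omega(\epsilon^{-1/2}))$.*

### 2.1 On the Interpretation of the Dichotomy

One action moves the state by $O(h)$, and the interaction among $n$ actions has order $h^n$. Each Taylor coefficient of $Y_t$ is therefore an average of bounded terms over $n$-tuples of time steps. Such an average can be sampled at a cost that does not depend on $H$.

Replay makes the terms measurable, because the seed's own fluctuations cancel when rollouts are subtracted. Condition (3) is what allows Taylor coefficients at one signal to determine the response to distant signals.

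The guarantee does not come from lowering the control rate. In Theorem 2.1(a), both the plant and the policies may change completely at every step.

## 3 Model-Free Estimation of All Payoffs

A *kick* $\chi$ is the indicator of one action coordinate over a nonempty interval of steps. Take a scale $\sigma>0$, an anchor signal $\bar u$ with $|\bar u|_\infty\le1-\sigma$, and kicks $\chi_1,\dots,\chi_n$. Then $2^n$ rollouts on one seed give, for all $t$, the *vine quotient*

$$\mathcal D_t(\bar u;\chi_1,\dots,\chi_n)=\prod_{j=1}^n\frac{n}{\sigma\|\chi_j\|}\ \sum_{S\subseteq\{1,\dots,n\}}(-1)^{n-|S|}\,Y_t\Big(\bar u+\frac\sigma n\sum_{j\in S}\chi_j\Big).\tag{4}$$

For $n=0$ the quotient is $Y_t(\bar u)$. For one single-step kick, it is an open-loop analogue of the DeVine quotient.

A *surrogate of accuracy $\xi$ on $\mathcal U$* is a random map $\hat Y$, computed from rollouts on one seed, such that

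$$\mathbb E\,|\hat Y_t(u)-Y_t(u)|^2\le\xi^2\qquad\text{for every seed, every }t\text{ and every }u\in\mathcal U.\tag{5}$$

The expectation is over the learner's randomness only.

**Algorithm 1: Multi-Kick Vine Surrogate**

*Input:* a seed, an order $k$, weights $\gamma_0,\dots,\gamma_k$, a scale $\sigma$, and a sample size $N_0$.

1. Draw $i_1,\dots,i_k$ independently and uniformly from the $mH$ (step, coordinate) pairs. Let $\chi_i$ be the single-step kick at $i$.
2. Measure the quotients that define the map $u\mapsto\sum_{n=0}^k\gamma_n\,u_{i_1}\cdots u_{i_n}\,\mathcal D_t(0;\chi_{i_1},\dots,\chi_{i_n})$.
3. Repeat $N_0$ times on the same seed, and return the average $\hat Y$ of these maps.

**Theorem 3.1.** *Let $0<\xi\le1$.*

*(a) Under (3), the inputs of Algorithm 1 can be chosen independently of $H$ so that it has accuracy $\xi$ on $\mathcal U_0$. For analytic plants, it uses at most $C\xi^{-p'}$ rollouts for some constants $C,p'$.*

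*(b) Let the plant be analytic and let $\frac1{1+\alpha}<q<1$. On $\mathcal U_\alpha$, accuracy $\xi$ is attained by a randomized surrogate with $C\xi^{-2q/(2-q)}$ expected rollouts. It is also attained by a non-randomized surrogate with $C\xi^{-q/(1-q)}$ rollouts.*

Bound (5) applies only to signals chosen independently of $\hat Y$. A feedback policy running on $\hat Y$ would violate this independence. We therefore close the loop by fixed-point iteration, with a fresh surrogate in each iteration.

**Algorithm 2: Closed-Loop Evaluation**

*Input:* a seed, a set $\mathcal U\in\{\mathcal U_0,\mathcal U_\alpha\}$, and a depth $J$.

1. On this seed, build independent surrogates $\hat Y^0,\dots,\hat Y^J$ on $\mathcal U$, where $\hat Y^j$ has accuracy $2^{-j}$.
2. For each policy $\pi$, set $u^0=0$, and let $u^{j+1}$ be a point of $\mathcal U$ nearest to $\pi(\hat Y^j(u^j))$ in the norm (8).
3. Return $r_j^\pi=R(\hat Y^j(u^j),u^j)$ for $j=0,\dots,J$.

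Only step 1 uses the plant, and it does not involve the policies. Averaging $r_J^\pi$ over seeds gives Theorem 2.1(a). Averaging the differences $r_j^\pi-r_{j-1}^\pi$, with fewer seeds at larger $j$, gives Theorem 2.2(a).

## 4 Hard Environments

In each environment, $m=1$, $A_t=I$, $w_t=0$, and all outputs before step $H$ are zero. The policies are open-loop, and returns are clipped to $[0,1]$. The plant depends on an unknown sign vector $v$.

### 4.1 An Environment with a Flat Reward

For $v\in\{\pm1\}^H$, consider the integrator

$$x_0=0,\qquad x_{t+1}=x_t+h\,v_ta_t,\tag{6}$$

and let $\pi_v$ play the signal $v$. The return is $y_H=\phi(x_H)$, where $\phi$ vanishes on $(-\infty,\frac12]$ and $\phi(1)>0$. Such a $\phi$ exists in the smoothness class when (3) fails. This gives Theorem 2.1(b).

### 4.2 Two Analytic Environments that Require Replay

*The masked code.* Keep (6) and its policies. For angles $\vartheta\in\mathbb R^H$, put $\Xi(\vartheta)=H^{-1/2}(e^{i\vartheta_1},\dots,e^{i\vartheta_H})\in\mathbb C^H$. Let $\mathcal C$ be a list of $2^H$ angle vectors, chosen in Section A.6. The seed draws $c$ uniformly from $\mathcal C$ and, independently, $Z$ uniformly from $[-2\pi,2\pi]^H$. Set

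$$y_H=\Xi\big(c+(1-x_H)Z\big),\qquad R=\tfrac12+\tfrac12\max_{c'\in\mathcal C}\operatorname{Re}\langle y_H,\Xi(c')\rangle .$$

For each seed, the output is an entire function of $x_H$. Over fresh seeds, however, its law is almost the same for all $x_H\le\frac12$. This gives Theorem 2.3(a).

*The wheel with random gain.* Divide the episode into $N$ equal blocks, and let $b(t)$ be the block containing step $t$. For $v\in\{\pm1\}^N$, let $\pi_v$ play $u^v_t=v_{b(t)}\operatorname{dist}(th,\frac1N\mathbb Z)$. Put $Q=16N^2$. The seed draws $x_0$ uniformly from the $Q$ multiples of $2\pi/Q$ in $[0,2\pi)$, and independent gains $G_1,\dots,G_N$ uniformly from $[-1,1]$. Set

$$x_{t+1}=x_t+h\,G_{b(t)}(a_t-u^v_t),\qquad y_H=e^{ix_H},\qquad R=1-\operatorname{dist}\big(y_H,\{z:z^Q=1\}\big).$$

This gives Theorem 2.3(b), with a scalar state and a planar output.

### 4.3 An Environment with High-Order Interactions

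Without temporal regularity, the exponent in Theorem 2.1(a) must grow with the nonlinearity of the plant. The environment hides one interaction pattern of order $k$ among random interactions of the same order.

**Theorem 4.1.** *Let $B\ge4$, let $k$ be sufficiently large, and put $\epsilon=\frac12(1+1/B)^{-k}$. There are a horizon $H$ and a class with $\log|\Pi|=O(k\log k)$ for which finding an $\epsilon$-optimal policy on deterministic analytic plants requires more than $4^k$ rollouts. Hence the exponent in Theorem 2.1(a) satisfies $p\ge B$.*

## 5 Discussion

For the plants (1), frequency-independent global policy search is possible with replay exactly in the quasi-analytic classes. Without replay it is impossible even for analytic plants. The advantage that [1] proposed for deterministic search is therefore real, and it can be exponential.

The results count rollouts and do not give a practical algorithm. The constants are very large, the quotients need high numerical precision, and maximizing the estimates over $\Pi$ may be computationally hard. Hard contacts fall outside the upper bounds. We also leave open the exact growth of $p$ with $B$.

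## References

[1] E. Saleh, S. Ghaffari, T. Bretl, M. West. Truly deterministic policy optimization. arXiv:2205.15379, 2022.

[2] J. Schulman, S. Levine, P. Abbeel, M. Jordan, P. Moritz. Trust region policy optimization. ICML, 2015.

[3] M. Kearns, Y. Mansour, A. Ng. Approximate planning in large POMDPs via reusable trajectories. NIPS, 1999.

[4] A. Ng, M. Jordan. PEGASUS: A policy search method for large MDPs and POMDPs. UAI, 2000.

[5] Z. Jia, G. Li, A. Rakhlin, A. Sekhari, N. Srebro. When is agnostic reinforcement learning statistically tractable? NeurIPS, 2023.

[6] G. Li. Agnostic reinforcement learning: Foundations and algorithms. arXiv:2506.01884, 2025.

[7] O. Bastani. Sample complexity of estimating the policy gradient for nearly deterministic dynamical systems. arXiv:1901.08562, 2019.

[8] D. Pfrommer, M. Simchowitz, T. Westenbroek, N. Matni, S. Tu. The power of learned locally linear models for nonlinear policy optimization. ICML, 2023.

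[9] Z. Cheng, X. Guo, Y. Zhang. Deterministic policy gradient for reinforcement learning with continuous time and state. arXiv:2509.23711, 2025.

[10] L. Treven, J. Hübotter, B. Sukhija, F. Dörfler, A. Krause. Efficient exploration in continuous-time model-based reinforcement learning. NeurIPS, 2023.

[11] R. Zhao, Y. Yu, A. Y. Zhu, C. Yang, D. Zhou. Sample and computationally efficient continuous-time reinforcement learning with general function approximation. UAI, 2025.

[12] J. Blanchet, L. Hao, R. Xu. Frequency-uniform log-regret reinforcement learning for diffusions. arXiv:2610.36758, 2026.

[13] M. Schetzen. Measurement of the kernels of a non-linear system of finite order. Int. J. Control, 1965.

[14] T. Carleman. *Les fonctions quasi analytiques.* Gauthier-Villars, 1926.

[15] A. Barvinok. *Combinatorics and Complexity of Partition Functions.* Springer, 2016.

[16] A. Cohen, R. DeVore, C. Schwab. Analytic regularity and polynomial approximation of parametric and stochastic elliptic PDEs. Anal. Appl., 2011.

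[17] A. Cohen, R. DeVore. Kolmogorov widths under holomorphic mappings. IMA J. Numer. Anal., 2016.

[18] M. Giles. Multilevel Monte Carlo path simulation. Oper. Res., 2008.

[19] A. Wyner. The common information of two dependent random variables. IEEE Trans. Inf. Theory, 1975.

[20] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*, Section 1.3. Springer, 1983.

[21] H. Komatsu. Ultradifferentiability of solutions of ordinary differential equations. Proc. Japan Acad. A, 1980.

[22] M. Anthony, P. Bartlett. *Neural Network Learning: Theoretical Foundations*, Chapter 5. Cambridge, 1999.

## A Theoretical Proofs and Derivations

Section A.1 bounds the derivatives of the response uniformly in $H$. Sections A.2 and A.3 turn this bound into surrogates. Section A.4 closes the feedback loop, and Section A.5 completes the upper bounds. Sections A.6 and A.7 prove the lower bounds.

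We use the following form of the **Denjoy–Carleman theorem** [20]. Let $(M_n)$ be positive and log-convex.

* If $\sum_n M_n/M_{n+1}=\infty$, then a smooth function on $[0,1]$ with $|\varphi^{(n)}|\le M_n$ and $\varphi^{(n)}(0)=0$ for all $n\ge0$ is identically zero.
* If the sum is finite, then every interval of positive length supports a nonzero, nonnegative smooth function with $|\phi^{(n)}|\le M_n$ for all $n\ge 0$.

### A.1 Bounding the Derivatives of the Response

The argument is the method of majorants, as used for differential equations in [21].

**Lemma A.1.** *Put $\Lambda=4emB^2e^{2(m+1)B^2}$ and $M_n=\Lambda^{n+1}n!\,\mu_n$. For every seed, every $t$ and every $u\in\mathcal U_0$,*

$$|D^nY_t(u)[d_1,\dots,d_n]|\le M_n\|d_1\|\cdots\|d_n\|.$$

*Proof.* The sequence $\mu$ is nondecreasing. The map $j\mapsto\log\mu_{j+1}$ is convex and vanishes at $0$, so it is superadditive. Hence $\mu_k\mu_{n_1}\cdots\mu_{n_k}\le\mu_n$ whenever all $n_j\ge1$ and $\sum_j n_j=n$.

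Say that a power series $X(z)$ with nonnegative coefficients *majorizes* a smooth curve if, for every $n$, the curve's $n$-th Taylor coefficient at $0$ has norm at most $\mu_n[z^n]X$. Fix $d$ with $\|d\|\le1$. Put $\nu_t=h\sum_i|d_{t,i}|$, so that $\sum_t\nu_t\le m$. Let $x_t(z)$ be the state under the signal $u+zd$, and let $\Phi(X)=B/(1-BX)$.

Suppose $X_t$ majorizes $x_t(z)-x_t(0)$ and $X_t(0)=0$. Faà di Bruno's formula, (2) and the inequality above show that $\Phi(X_t)$ majorizes $f_{t,i}(x_t(z))$ and $g_t(x_t(z))$. By (1) and induction, we may therefore take $X_0=0$ and

$$X_{t+1}=X_t+h(m+1)\big(\Phi(X_t)-B\big)+z\,\nu_t\,\Phi(X_t).$$

For $0\le X\le\frac1{2B}$, we have $\Phi(X)\le2B$ and $\Phi(X)-B\le2B^2X$. At $z_0=e/\Lambda$, induction and the discrete Grönwall inequality show that every $X_t$ converges and

$$X_t(z_0)\le2Bz_0\,m\,e^{2(m+1)B^2}=\frac1{2B}.$$

It follows that $|D^nY_t(u)[d,\dots,d]|\le 2B\,z_0^{-n}\,n!\,\mu_n$. Polarization costs a factor of at most $n^n/n!\le e^n$, and $2B\le\Lambda$. ∎

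Write $e_j=\chi_j/\|\chi_j\|$. The quotient (4) is the average of $D^nY_t(\cdot)[e_1,\dots,e_n]$ over the points $\bar u+\frac\sigma n\sum_j s_j\chi_j$, $s\in[0,1]^n$. These points lie in $\mathcal U_0$, within distance $\sigma$ of $\bar u$. Lemma A.1 thus gives

$$|\mathcal D_t|\le M_n,\qquad\big|\mathcal D_t-D^nY_t(\bar u)[e_1,\dots,e_n]\big|\le\sigma M_{n+1}.\tag{7}$$

### A.2 Proof of Theorem 3.1(a)

Let $\mathcal K$ be the set of smooth $\varphi:[0,1]\to\mathbb R$ with $|\varphi^{(n)}|\le M_n$ for all $n$.

**Lemma A.2.** *Under (3), for every $\xi\in(0,1]$ there are $k$ and real $\gamma_0,\dots,\gamma_k$ such that*

$$\Big|\varphi(1)-\sum_{n\le k}\gamma_n\varphi^{(n)}(0)\Big|\le\xi/3\qquad\text{for all }\varphi\in\mathcal K.$$

*In the analytic case, one can take $k\le C\log(2/\xi)$ and $|\gamma_n|\le C2^n/n!$.*

*Proof.* By the Arzelà–Ascoli theorem, $\mathcal K$ is compact in $C^\infty[0,1]$. Suppose that $\varphi\mapsto\varphi(1)$ is not in the closed span, within $C(\mathcal K)$, of the maps $\varphi\mapsto\varphi^{(n)}(0)$. The Hahn–Banach and Riesz theorems then give a signed measure $\nu$ on $\mathcal K$, of total variation one, that annihilates all the latter maps but not the former.

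The function $\bar\varphi=\int\varphi\,d\nu(\varphi)$ belongs to $\mathcal K$. All its derivatives vanish at $0$, and $\bar\varphi(1)\ne0$. Since (3) is equivalent to $\sum_n M_n/M_{n+1}=\infty$, this contradicts the Denjoy–Carleman theorem.

In the analytic case, Taylor series extend each $\varphi\in\mathcal K$ holomorphically to $\Omega=\{z:\operatorname{dist}(z,[0,1])<1/(2\Lambda)\}$, with $|\varphi|\le2\Lambda$ there. Let $\psi$ map the unit disc conformally onto $\Omega$, with $\psi(0)=0$ and $\psi'(0)>0$. By symmetry $\psi$ has real coefficients, and $\psi(\theta)=1$ for some $\theta\in(0,1)$ depending only on $\Lambda$.

The Taylor coefficients of $\varphi\circ\psi$ are at most $2\Lambda$ in modulus. Its degree-$k$ Taylor polynomial, evaluated at $\theta$, is therefore within $2\Lambda\theta^{k+1}/(1-\theta)$ of $\varphi(1)$. That value equals $\sum_{n\le k}\gamma_n\varphi^{(n)}(0)$, where

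$$\gamma_n=\frac1{n!}\sum_{j\le k}\theta^j\,[z^j]\psi^n .$$

Since $|\psi|\le2$, Cauchy's estimate gives $|\gamma_n|\le2^n/((1-\theta)n!)$. ∎

Now fix $u\in\mathcal U_0$. Since $\|u\|\le1$, the inner product of $z\mapsto Y_t(zu)$ with any unit vector belongs to $\mathcal K$. Hence $\sum_{n\le k}\gamma_nD^nY_t(0)[u,\dots,u]$ is within $\xi/3$ of $Y_t(u)$.

For a uniformly random single-step kick, $e_i=mH\chi_i$ and $\mathbb E[u_ie_i]=u$. Multilinearity and independence give

$$D^nY_t(0)[u,\dots,u]=\mathbb E\big[u_{i_1}\cdots u_{i_n}\,D^nY_t(0)[e_{i_1},\dots,e_{i_n}]\big].$$

Put $\Gamma=1+\sum_{n\le k}|\gamma_n|M_{n+1}$. By (7), each sample in Algorithm 1 has norm at most $\Gamma$, and its mean is within $\xi/3+\sigma\Gamma$ of $Y_t(u)$. The output space is Euclidean, so the root-mean-square error of the average is at most

$$\xi/3+\sigma\Gamma+\Gamma/\sqrt{N_0}.$$

Take $\sigma=\xi/(3\Gamma)$ and $N_0=\lceil9\Gamma^2/\xi^2\rceil$. At most $2^{k+1}N_0$ rollouts are used. In the analytic case $\Gamma\le C^{k+1}$, so this number is polynomial in $1/\xi$. ∎

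### A.3 Proof of Theorem 3.1(b)

*Decomposing a signal.* The blocks of level $\ell$ are the nonempty sets $\{t:\ th\in[j2^{-\ell},(j+1)2^{-\ell})\}$. Let $P_\ell u$ hold the first value of $u$ on each block. For $\ell\ge\lceil\log_2H\rceil$ we have $P_\ell u=u$. For $\ell\le\lceil\log_2H\rceil$, a block has at most $2H2^{-\ell}$ steps.

If $u\in\mathcal U_\alpha$, then $P_\ell u-P_{\ell-1}u$ is constant on the blocks of level $\ell$, with entries bounded by $2K2^{-\alpha\ell}$. It is thus a combination of at most $m2^\ell$ normalized block kicks $e_i$, with coefficients bounded by $4K2^{-(1+\alpha)\ell}$.

Since $q(1+\alpha)>1$, we can choose integers $\ell_0$ and then $L$, independent of $H$, with

$$\sum_{\ell>\ell_0}m2^\ell\big(4K\Lambda2^{-(1+\alpha)\ell}\big)^q\le\tfrac18,\qquad m2^{\ell_0}(\Lambda/L)^q\le\tfrac18 .$$

Divide $[-1,1]$ into $L$ equal intervals. The *anchors* are the signals that are constant on the blocks of level $\ell_0$ and take values in the midpoints of these intervals. There are at most $L^{m2^{\ell_0}}$ anchors, and each satisfies $|\bar u|_\infty\le1-1/L$.

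Given $u\in\mathcal U_\alpha$, round $P_{\ell_0}u$ to an anchor $\bar u$. Then

$$u-\bar u=\sum_ic_i(u)\,e_i,\qquad\Lambda|c_i(u)|\le\beta_i,\qquad\sum_i\beta_i\le\sum_i\beta_i^q\le\tfrac14 .$$

Here $\beta_i=\Lambda/L$ at level $\ell_0$, and $\beta_i=4K\Lambda2^{-(1+\alpha)\ell}$ at level $\ell>\ell_0$. These numbers do not depend on $u$.

*Expanding the response.* For a word $w=(i_1,\dots,i_n)$, possibly empty, put $\beta_w=\prod_j\beta_{i_j}$ and

$$T_w(u)=\frac1{n!}\,c_{i_1}(u)\cdots c_{i_n}(u)\,\mathcal D_t(\bar u;\chi_{i_1},\dots,\chi_{i_n}),$$

using a scale $\sigma\le1/L$. Then $|T_w|\le\Lambda\beta_w$ by (7), and $\sum_w2^{|w|}\beta_w^q\le\sum_n2^{-n}=2$.

Since $\Lambda\|u-\bar u\|\le\frac14$, Lemma A.1 shows that the Taylor series of $Y_t$ at $\bar u$ converges to $Y_t(u)$. Comparing it term by term with $\sum_wT_w$ through (7) gives

$$\Big|\sum_wT_w(u)-Y_t(u)\Big|\le\sigma\Lambda^2\sum_{n\ge0}(n+1)4^{-n}\le2\sigma\Lambda^2 .$$

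Choose $\sigma$ so that this is at most $\xi/2$.

*The randomized surrogate.* Fix a threshold $\tau>0$. Keep each word independently with probability $p_w=\min(1,\beta_w/\tau)\le(\beta_w/\tau)^q$. Measure the quotients of the kept words at every anchor, and let $\hat Y_t(u)$ be the sum of $T_w(u)/p_w$ over the kept words.

The expected number of rollouts per anchor is $\sum_w2^{|w|}p_w\le2\tau^{-q}$. The mean of $\hat Y_t(u)$ is $\sum_wT_w(u)$, and its variance is at most

$$\sum_{\beta_w<\tau}\Lambda^2\tau\beta_w\le2\Lambda^2\tau^{2-q}.$$

Choosing $\tau$ so that this equals $\xi^2/4$ proves the first claim.

*The non-randomized surrogate.* Sum $T_w(u)$ over the words with $\beta_w\ge\tau$. This costs at most $2\tau^{-q}$ rollouts per anchor. The omitted terms have total norm at most $2\Lambda\tau^{1-q}$. Choosing $\tau$ so that this equals $\xi/2$ proves the second claim. ∎

### A.4 Bounding the Closed-Loop Error

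Put $\lambda=8K\Lambda^2$ and

$$\|u\|_\lambda=\frac1{mH}\sum_{t,i}e^{-\lambda th}|u_{t,i}|,\qquad\text{so that}\qquad\|u\|_\lambda\le\|u\|\le e^\lambda\|u\|_\lambda .\tag{8}$$

Ties between nearest points in Algorithm 2 are broken lexicographically.

**Lemma A.3.** *Fix a seed. Let $u^\pi$ and $r^\pi$ be the true action signal and return of $\pi$. If $u^\pi\in\mathcal U$, then $\mathbb E(r_j^\pi-r^\pi)^2\le C_1^24^{-j}$ for a constant $C_1\ge1$.*

*Proof.* The signal $u^\pi$ is a fixed point of $\Psi(u)=\pi(Y(u))$. The output $Y_s$ depends only on the actions before step $s$. Lemma A.1 with $n=1$ therefore gives

$$|\Psi(u)_t-\Psi(u')_t|_\infty\le\frac{K\Lambda^2}{mH}\sum_{s<t}\sum_i|u_{s,i}-u'_{s,i}|.$$

Since $h\sum_{t>s}e^{-\lambda th}\le e^{-\lambda sh}/\lambda$, the map $\Psi$ is $\frac18$-Lipschitz in $\|\cdot\|_\lambda$. Moving to a nearest point of $\mathcal U$ at most doubles the distance to $u^\pi$. Hence

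$$\|u^{j+1}-u^\pi\|_\lambda\le\tfrac14\|u^j-u^\pi\|_\lambda+2\big\|\pi(\hat Y^j(u^j))-\pi(Y(u^j))\big\|.$$

Given the seed, $u^j$ is independent of $\hat Y^j$. By (5) and Minkowski's inequality, the last norm has root mean square at most $K2^{-j}$.

Let $\rho_j$ be the root mean square of $\|u^j-u^\pi\|_\lambda$. Then $\rho_0\le2$ and $\rho_{j+1}\le\rho_j/4+2K2^{-j}$, so $\rho_j\le8K2^{-j}$. Finally, (5), Lemma A.1 and the Lipschitz property of $R$ bound the root mean square of $r_j^\pi-r^\pi$ by

$$K\big(\sqrt2\,2^{-j}+(\sqrt2\Lambda^2+1)\,e^\lambda\rho_j\big).\qquad∎$$

### A.5 Proofs of Theorems 2.1(a) and 2.2

Let $J$ be the least integer with $C_12^{-J}\le\epsilon/2$. By Lemma A.3, the mean of $r_J^\pi$ over the seed and the surrogates is within $\epsilon/2$ of $\eta_\pi$.

*Theorem 2.1(a).* Run Algorithm 2 on $\mathcal U_0$ with the surrogates of Theorem 3.1(a). Average $r_J^\pi\in[0,1]$ over $\lceil2\epsilon^{-2}\log(2|\Pi|/\delta)\rceil$ independent runs with fresh seeds. Hoeffding's inequality and a union bound over $\Pi$ give the accuracy. Theorem 3.1(a) bounds the cost of each run. ∎

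*Theorem 2.2(a).* Use the randomized surrogates of Theorem 3.1(b), with $q=2/(2+\alpha)$. Put $s=2q/(2-q)<2$ and $s'=(s+2)/2$. Running Algorithm 2 to depth $j$ costs at most $C2^{sj}$ expected rollouts. With $r^\pi_{-1}=0$, Lemma A.3 gives $\mathbb E(r^\pi_j-r^\pi_{j-1})^2\le9C_1^24^{-j}$.

For each $j\le J$, average $r^\pi_j-r^\pi_{j-1}$ over $n_j=\lceil C_2\epsilon^{-2}2^{-s'j}\rceil$ independent runs with fresh seeds, and add these averages. The sum has mean $\mathbb E\,r_J^\pi$. Its variance is at most

$$\frac{9C_1^2\epsilon^2}{C_2}\sum_{j\ge0}2^{(s'-2)j}\le\frac{\epsilon^2}{32}$$

for a suitable constant $C_2$. Its expected cost is at most

$$\sum_{j\le J}C2^{sj}n_j\le CC_2\,\epsilon^{-2}\sum_{j\ge0}2^{(s-s')j}+C\sum_{j\le J}2^{sj}\le C_3\,\epsilon^{-2}.$$

Abort the procedure, returning $0$, if it would exceed $8C_3\epsilon^{-2}$ rollouts. By the inequalities of Chebyshev and Markov, each fixed policy is then estimated to within $\epsilon$ with probability at least $3/4$. Take medians over $\lceil8\log(2|\Pi|/\delta)\rceil$ repetitions. Hoeffding's inequality and a union bound complete the upper bound.

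For optimality, agnostic learning of all binary labelings of $d$ points requires $\Omega(d/\epsilon^2)$ examples for small $\epsilon$ and $\delta$ [22]. This is a special case of our problem. Let the seed be a labeled example, let the outputs before step $H$ show the point as a basis vector, and let $y_H$ show its label. Each labeling defines a policy that plays the constant $\pm\frac12$, extended to a 1-Lipschitz map. The return is $\frac12+\frac12(\text{label})\cdot(\text{mean action})$. Replaying a seed reveals no new example, and $\log_2|\Pi|=d$. ∎

*Theorem 2.2(b).* Use the non-randomized surrogates. Lemma A.3 then holds surely, and so for all eligible policies at once. The cost is $C\epsilon^{-q/(1-q)}$, and $q/(1-q)\to1/\alpha$ as $q\downarrow1/(1+\alpha)$. ∎

### A.6 Proofs of Theorems 2.1(b) and 2.3

In Section 4 the outputs before step $H$ are zero, so a rollout amounts to choosing a signal.

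**Lemma A.4.** *Consider such plants and open-loop policies $\pi_v$, indexed by a finite set. Suppose that each signal "hits" at most a fraction $\iota$ of the indices. Suppose also that whenever $u$ misses $v$, the following hold on plant $v$:*

1. *The law of $y_H$ under $u$ is within total variation $\iota$ of a fixed law $\mathsf P_0$.*
2. *The payoff of $u$ is less than $\eta_{\pi_v}-\epsilon$.*

*Then finding an $\epsilon$-optimal policy without replay requires at least $1/(3\iota)-1$ rollouts. For deterministic plants, the same holds with replay.*

*Proof.* Draw $v$ uniformly, and suppose the learner uses $n$ rollouts. Consider a reference run in which every rollout is answered by an independent draw from $\mathsf P_0$. Its $n$ signals, and the signal of its returned policy, are independent of $v$. One of them hits $v$ with probability at most $(n+1)\iota$.

Couple the true run to the reference run. As long as the runs agree and the current signal misses, the next answers can be made to differ with probability at most $\iota$. The learner therefore succeeds with probability at most $(2n+1)\iota$, which must be at least $2/3$. On a deterministic plant, replay adds nothing. ∎

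*Theorem 2.1(b).* Apply the second part of the Denjoy–Carleman theorem to the sequence $n!\,\mu_n$ and an interval of length $\frac12$. After a translation, this gives $\phi$ with $|\phi^{(n)}|\le n!\,\mu_n$, $\phi(1)>0$, and $\phi=0$ on $(-\infty,\frac12]$.

Say that $u$ hits $v$ if $h\sum_tv_tu_t>\frac12$. Hoeffding's inequality gives $\iota=e^{-H/8}$. A miss produces output and return $0$, while $\pi_v$ earns $\phi(1)$. Apply Lemma A.4 with $\epsilon_0=\phi(1)/2$. ∎

*Theorem 2.3(a).* The $n$-th derivative of $g_H$ has norm at most $(2\pi)^n$, so the plant is analytic with $B=2\pi$. Define hits as above. A miss means that $s=1-x_H\ge\frac12$.

The Fourier coefficient of $sZ$ modulo $2\pi$ at $j\in\mathbb Z^H$ is $\prod_l\frac{\sin(2\pi sj_l)}{2\pi sj_l}$. Its squared modulus is at most

$$W(j)=\prod_{l:\,j_l\ne0}(\pi j_l)^{-2},\qquad\text{and}\qquad\sum_{j\in\mathbb Z^H}W(j)=(4/3)^H .$$

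Let $\hat{\mathcal C}(j)$ be the Fourier coefficient of the uniform law on the list $\mathcal C$. For a list of $2^H$ independent uniform points, $\mathbb E|\hat{\mathcal C}(j)|^2=2^{-H}$ when $j\ne0$. We may therefore fix a list with

$$\sum_{j\ne0}|\hat{\mathcal C}(j)|^2\,W(j)\le(2/3)^H .$$

By Parseval's identity and Cauchy–Schwarz, for every $s\ge\frac12$ the law of $c+sZ$ modulo $2\pi$ is within total variation $\frac12(2/3)^{H/2}\le e^{-H/8}$ of uniform. This is condition 1.

For uniform $\vartheta$, each $\operatorname{Re}\langle\Xi(\vartheta),\Xi(c')\rangle$ is an average of $H$ independent cosines. Since $\mathbb E\,e^{z\cos\vartheta_1}\le e^{z^2/4}$ for real $z$, it is sub-Gaussian with variance proxy $1/(2H)$. The expected maximum over $2^H$ points is thus at most $\sqrt{\log2}$. For $H\ge16$, a miss has payoff at most

$$\tfrac12+\tfrac12\sqrt{\log2}+\tfrac12(2/3)^{8}<0.95,$$

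while $\pi_v$ earns $1$. This is condition 2, and Lemma A.4 applies. ∎

*Theorem 2.3(b).* The plant is analytic with $B=1$, and $u^v\in\mathcal U_1$. Let $U_b=h\sum_{b(t)=b}u_t$. Because $H/N$ is even, the corresponding sum for $u^v$ is exactly $v_b/(4N^2)=4v_b/Q$. Hence

$$x_H=x_0+\sum_{b=1}^NG_b\,(U_b-4v_b/Q).$$

Call a block *wrong* if $|U_b-4v_b/Q|\ge4/Q$. Say that $u$ hits $v$ if fewer than $N/4$ blocks are wrong. Each block is wrong for at least one of the two values of $v_b$, so Hoeffding's inequality gives $\iota=e^{-N/8}$.

The Fourier coefficients of $x_H$ modulo $2\pi$ vanish outside $Q\mathbb Z$. On a miss, the coefficient at $Qj\ne0$ has modulus at most $(4|j|)^{-N/4}$. For $N\ge8$, these bounds sum to at most $4\cdot2^{-N/2}$. So $y_H$ is within total variation $2\cdot2^{-N/2}\le\min(\frac18,e^{-N/8})$ of the uniform law on the circle.

A uniform point is at distance at least $1/Q$ from the $Q$-th roots of unity with probability at least $\frac12$. A miss therefore has payoff at most $1-\frac3{8Q}<1-\frac1{50N^2}$, while $\pi_v$ earns $1$. Lemma A.4 applies. ∎

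### A.7 Proof of Theorem 4.1

*The environment.* Put $\theta=2\epsilon=(1+1/B)^{-k}$. Let $H$ be a power of two in $[k^5,2k^5)$. Let $v\in\{\pm1\}^H$ have $2k$-wise independent uniform coordinates and at most $H^{2k}$ possible values. Such a vector is obtained by taking one bit of each value of a random polynomial of degree less than $2k$ over the field with $H$ elements. The policies in $\Pi$ play the possible values of $v$.

The state space is $\mathbb R^H$ with the $\ell_1$ norm. Take $x_0=0$ and $f_{t,0}=0$, and let $f_{t,1}$ be the $t$-th basis vector. Then $x_H=hu$. Writing $x^S=\prod_{t\in S}x^{(t)}$ for products of coordinates, set

$$g_H(x)=\underbrace{\theta\,k!\sum_{|S|=k}v^Sx^S}_{\text{spike}}+\underbrace{2^kk!\sum_{|S|=k}Z_S\,x^S}_{\text{mask}},\qquad R=y_H .$$

The $Z_S$ are independent standard Gaussians. Both $v$ and $Z$ are drawn once, so each resulting plant is deterministic. All limits below are as $k\to\infty$.

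*The plant satisfies (2) with probability $1-o(1)$.* On $\ell_1$, the norm of $D^ng_H$ is its largest partial derivative of order $n$. On $[-h,h]^H$, the spike contributes at most $\theta\,n!\binom kn\le n!\,B^n$.

The partial derivatives of the mask are multilinear, so they are extremal at vertices of the cube. At a vertex, a derivative of order $n$ is Gaussian with standard deviation at most $2^kk!\,H^{-(k-n)/2}$. There are at most $e^H$ such variables in total. With probability $1-o(1)$, all are within $2\sqrt H$ standard deviations, and $\max_S|Z_S|\le k$.

On this event, the mask contributes at most

$$n!\,2^n\cdot4k\,\big(2k/\sqrt H\big)^{k-n-1}\quad(n<k),\qquad k!\,2^kk\quad(n=k).$$

For large $k$, each of these is at most $n!\,4^n$, and the value for $n=0$ is at most $\theta/10$. Higher derivatives vanish. Since $B^n+4^n\le B^{n+1}$, the bounds (2) hold.

*A good policy must correlate with $v$.* The spike at $u=v$ equals $\theta\prod_{j<k}(1-j/H)\ge0.9\,\theta$. On the event above, an $\epsilon$-optimal policy must therefore have spike at least $\theta/5$.

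The variables $v^S$ are orthonormal. For a fixed signal, the spike thus has mean square at most $\theta^2k!/H^k$. A policy chosen independently of $v$ has spike at least $\theta/5$ with probability $o(1)$.

*Rollouts reveal little about $v$.* Each rollout is an exact linear measurement of the vector $(Z_S+2^{-k}\theta v^S)_S$. By Gram–Schmidt, we may assume that the adaptively chosen measurement vectors are orthonormal. Given $v$ and the past, the answer to a measurement vector $b$ is Gaussian with variance $1$ and mean $2^{-k}\theta\sum_Sb_Sv^S$.

Compare with the model that has no spike, in which the transcript is independent of $v$. By the chain rule and the orthonormality of the $v^S$, the Kullback–Leibler divergence from that model after $n$ rollouts, averaged over $v$, is at most $n4^{-k}/2$. If $n\le4^k$, Pinsker's inequality bounds the average total variation by $\frac12$. The learner then succeeds with probability at most $\frac12+o(1)<\frac23$.

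Finally, $1/\epsilon\le2e^{k/B}$. A bound of the form $C\epsilon^{-p}\log|\Pi|$ therefore forces $p\ge B\log4\ge B$. ∎

### A.8 The Discussion of Assumptions

**Duration and constants.** A longer episode multiplies the vector fields by its duration, and so increases $B$. Our constants grow very quickly with $B$: the exponent $p$ from Section A.2 is exponential in $\Lambda$, and $\Lambda=e^{O(mB^2)}$. The guarantees address soft horizon scaling only. Theorem 4.1 shows that some growth of the exponent is unavoidable.

**Precision.** A quotient of order $n$ amplifies output errors by at most $(2nmH/\sigma)^n$. In the analytic case of Theorem 2.1(a), it is enough to read outputs to $O(\log(2/\epsilon)\log(2H/\epsilon))$ bits. All noise, including sensor noise, must be part of the replayed seed.

**Exceptional seeds.** In Theorem 2.1(a), the estimate from each seed lies in $[0,1]$. If (2) fails on a set of seeds of probability $\epsilon'$, the error increases by at most $\epsilon'$.

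**Affine actuation.** The plant must be affine in the commanded action. Unknown motor nonlinearities satisfying (2) are covered when they act on an actuator state, such as a current driven by the command. Known Lipschitz action costs can be included in $R$.
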